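# How the Output of the Compact Genetic Algorithm Depends on Its Learning Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compact Genetic Algorithm (cGA) has one parameter, the learning step $\alpha=1/(2N)$, and it stops at a random solution. We ask how fast the distribution of this solution can change with $N$. We prove that, for every function of $n$ bits, replacing $N$ by $N+1$ changes it by $O(n^5\log(2N)/N)$ in total variation. Hence no function has a threshold in $N$ of relative width below $1/\mathrm{poly}(n,\log N)$. We then construct an injective function of 13 bits for which the change is $\Omega(1/N)$ infinitely often, so the dependence on $N$ is optimal up to the logarithm. For this function, the probability of stopping at the global maximum has every number in $[0,1]$ as a limit point. Thus the output of the cGA need not have a limit as the learning step vanishes.

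## 1 Introduction

Estimation of Distribution Algorithms replace the population of a genetic algorithm by a probabilistic model, which they repeatedly sample and adjust. In the compact Genetic Algorithm (cGA) (Harik et al., 1999), the model holds one probability for each bit. A comparison of two samples moves these probabilities by a learning step $\alpha=1/(2N)$, and $2N$ plays the role of the population size.

The effect of this parameter is well understood on particular functions. Runtime bounds for linear functions and OneMax are given in (Droste, 2006) and (Sudholt and Witt, 2019), and the runtime on OneMax is not unimodal in the population size (Lengler et al., 2021). Doerr and Zheng (2020) determine when a neutral bit is lost. Rastegar (2011) bounds the probability of stopping at the optimum of a monotone function.

Arbitrary injective functions are considered by Rastegar and Hariri (2006). They derive an Ordinary Differential Equation (ODE) that the cGA follows on bounded time intervals as $\alpha\to0$, and they read the final outcome from this ODE. This treats all sufficiently small steps as interchangeable, and it raises a question that we have not seen asked. How different can the outputs for two small steps be? Could a function make the output depend on the parity of $N$, or change it abruptly at one value of $N$? A direct coupling of the runs for $N$ and $N+1$ does not help, because it loses order $1/N$ per iteration and every run lasts at least $N$ iterations.

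Let $\pi_N$ be the distribution of the output. We prove that every function of $n$ bits satisfies
$$\|\pi_{N+1}-\pi_N\|\le Cn^5\,\frac{\ln(2N)}{N}$$
with an absolute constant $C$ (Theorem 1). We know of no earlier bound of this kind, even one of the form $o(1)$ for fixed $n$. The bound just fails to be summable, and this cannot be avoided. On one fixed injective function, the cGA switches infinitely often between nearly certain success and nearly certain failure, and a switch can take place within a bounded factor of $N$ (Theorem 2).

Several ideas come from other areas. The identity behind Lemma 1 is a lattice counterpart of volume preservation in multi-population replicator dynamics (Hofbauer and Sigmund, 1998). Estimates that are uniform over incompressible drifts are known for exit times of diffusions (Iyer et al., 2010), and the logarithmic test function of Lemma 2 goes back to Nash (1958) and Moser (1961). The example combines noise-driven escape from a saddle (Kifer, 1981; Turner, 2007), the cycle of three-player matching pennies (Jordan, 1993; Gaunersdorfer and Hofbauer, 1995), and the cancelling pairs of rankings of McGarvey (1953). Oscillation in the logarithm of the noise strength is known in other exit problems (Maier and Stein, 1996).

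Section 2 recalls the algorithm. Section 3 gives the definitions and four lemmas. Section 4 proves the general bound and then constructs the example. Section 5 lists the questions that remain.

## 2 The Compact Genetic Algorithm

Let $\Omega=\{0,1\}^n$, and let $g:\Omega\to\mathbb R$ be the function to be maximized. The state is a probability vector $p\in[0,1]^n$, initially $(\frac12,\dots,\frac12)$. A *sample from $p$* is a string of independent bits with means $p_i$.

In each iteration the cGA draws two independent samples $a,b$ from $p$ and sets
$$p\leftarrow p+\alpha d,\qquad d=\begin{cases}a-b&\text{if } g(a)\ge g(b),\\ b-a&\text{otherwise.}\end{cases}\tag{1}$$
It stops when $p$ is a corner, that is, a point of $\Omega$. As in (Rastegar and Hariri, 2006), no margins are imposed.

From every state a corner can be reached, by repeatedly drawing a pair that differs in a single undecided bit. The state space is finite, so the stopping time has finite expectation.

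## 3 Problem Formulation

Here and in Section 4.1, $g$ is arbitrary, and $C$ denotes absolute constants.

**Definition 1.** The *output distribution* $\pi_N$ is the law of the corner at which the cGA with $\alpha=1/(2N)$ stops. We write $\|\pi-\pi'\|=\max_{U\subseteq\Omega}|\pi(U)-\pi'(U)|$.

**Definition 2.** For an integer $\mu\ge2$, the *$\mu$-chain* is the process (1) with $\alpha=1/\mu$, written in the coordinates $\xi=\mu p\in L_\mu=\{0,\dots,\mu\}^n$. Its transition operator is $P_\mu$. For a fixed initial state $\xi^0$, let $G(\xi)$ be the expected number of iterations performed at $\xi$ before stopping.

Telescoping along a run gives, for every function $\psi$,
$$\sum_\xi G\,(P_\mu-1)\psi=E\,\psi(\text{final state})-\psi(\xi^0).\tag{2}$$

**Definition 3.** Put $v_i=p_i(1-p_i)$, $v_S=\prod_{i\in S}v_i$ and $\partial_i\psi(\xi)=\psi(\xi+e_i)-\psi(\xi)$. For a finite measure $\rho$ on $L_\mu$, extend $\rho v_i$ by zero to $\mathbb Z^n$, and set
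$$D_i(\rho)=\sum_{\xi\in\mathbb Z^n}\big(\partial_i\sqrt{\rho v_i}\big)^2,\qquad V_i(\rho,\psi)=\sum_\xi\rho v_i\,(\partial_i\psi)^2 .$$

A *face* $X$ is obtained by letting the coordinates in a nonempty set $F$ range over $1,\dots,\mu-1$ and fixing each other coordinate at $0$ or $\mu$. Let $d\ne0$ be a step with support $S\subseteq F$. A pair $(a,b)$ that produces $d$ differs exactly on $S$, so its probability is $v_S$ times a function of the coordinates outside $S$. Therefore
$$\gamma_d(\xi)=P_\mu(\xi,\xi+d)/v_F(\xi),\qquad \xi\in X,$$
*is constant along each line of direction $d$*. We extend it by this constant to the whole line. For $\phi$ vanishing outside $X$, and for $i\in F$, define
$$\mathcal Q(\phi)=\frac12\sum_{d\neq0}\sum_\xi\gamma_d(\xi)\big(\phi(\xi+d)-\phi(\xi)\big)^2,\qquad \mathcal Q_i(\phi)=\sum_\xi\frac{(\partial_i\phi)^2}{v_{F\setminus i}} .$$
Both sums run over edges that meet $X$. Note that $D_i(\rho)$ is the sum of $\mathcal Q_i(1_X\sqrt{\rho v_F})$ over the faces with $i\in F$.

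**Lemma 1.** On every face, $\max_{i\in F}\mathcal Q_i\le\mathcal Q\le\sum_{i\in F}\mathcal Q_i$.

**Proof.** The form $\mathcal Q$ depends only on the sums $\gamma_d+\gamma_{-d}$. These do not depend on $g$, which only chooses the sign of $a-b$. So we may take $g$ constant.

The transition operator restricted to $X$ is then $\prod_{i\in F}R_i$, where $R_i$ moves coordinate $i$ by $\pm1$ with probability $v_i$ each. The $R_i$ commute and are self-adjoint for the weight $1/v_F$. Their spectra lie in $[0,1]$, because the holding probabilities are at least $\frac12$. Expanding the squares gives $\mathcal Q(\phi)=\langle\phi,(1-\prod R_i)\phi\rangle$ and $\mathcal Q_i(\phi)=\langle\phi,(1-R_i)\phi\rangle$. Finally, $1-r_i\le1-\prod r_j\le\sum(1-r_j)$ for numbers $r_j\in[0,1]$. ⋄

**Lemma 2.** For every initial state and every $i$, $D_i(G)\le\Lambda$, where $\Lambda=C_0n^2\ln\mu$ and $C_0\ge2$ is an absolute constant.

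**Proof.** Fix a face $X$ with $i\in F$ that is visited with probability $\beta>0$. Let $\iota(\xi)$ be the probability that the first visit is at $\xi$, and put $h=1_XGv_F$. A face is never re-entered. Balancing arrivals and departures, and using that $\gamma_d$ is constant along lines, we get
$$\iota(\xi)=\sum_{d\ne0}\gamma_d(\xi)\big(h(\xi)-h(\xi-d)\big),\qquad\xi\in X.\tag{3}$$

Put $\delta=\beta\mu^{-3n}$ and $H=h+\delta$. Multiply (3) by $\ln(H/\delta)$ and sum over $X$. On a line of direction $d$, let $H_1,\dots,H_r$ be the successive values in $X$, and let $H_0=H_{r+1}=\delta$. The line contributes $\gamma_d$ times
$$\sum_{s=1}^{r+1}(H_s-H_{s-1})\ln\frac{H_s}\delta=\sum_{s=1}^{r+1}H_{s-1}\ln\frac{H_{s-1}}{H_s}\ge\sum_{s=1}^{r+1}\big(\sqrt{H_s}-\sqrt{H_{s-1}}\big)^2 ,$$
where we used $x\ln(x/y)\ge x-y+(\sqrt x-\sqrt y)^2$. Hence $\phi=\sqrt H-\sqrt\delta$ satisfies
$$2\mathcal Q(\phi)\le\beta\ln(1+\max h/\delta).$$

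Write $\mathcal Q_i(\sqrt h)=\beta\theta$. The Cauchy–Schwarz inequality along a line gives $\max h\le\mu\beta\theta$. Also $0\le\sqrt h-\phi\le\sqrt\delta$, and the edge coefficients of $\mathcal Q_i$ add up to at most $\mu^{3n}$. So $\beta\theta\le2\mathcal Q_i(\phi)+2\beta$, and Lemma 1 yields
$$\theta\le2+\ln(1+\mu^{3n+1}\theta).$$
Thus $\theta\le Cn\ln\mu$. A run visits at most $n$ faces, so the numbers $\beta$ add up to at most $n$. ⋄

**Lemma 3.** Let $u:\mathbb Z^n\to[0,1]$ and $\Gamma u(\xi)=\sum_{\xi'}P_\mu(\xi,\xi')(u(\xi')-u(\xi))^2$. Every finite measure $\rho$ on $L_\mu$ satisfies
$$V_i(\rho,u)\le2\sum\rho\,\Gamma u+6\sum_jD_j(\rho).$$

**Proof.** On a face with $i\in F$, put $\phi=1_X\sqrt{\rho v_F}$. We use the identity
$$(\phi u)(\xi+d)-(\phi u)(\xi)=\phi(\xi)\big(u(\xi+d)-u(\xi)\big)+u(\xi+d)\big(\phi(\xi+d)-\phi(\xi)\big)$$
twice. It gives
$$\sum_X\rho v_i(\partial_iu)^2\le2\mathcal Q_i(\phi u)+2\mathcal Q_i(\phi),\qquad \mathcal Q(\phi u)\le\sum_X\rho\,\Gamma u+2\mathcal Q(\phi).$$
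Combine these by Lemma 1, and sum over the faces. ⋄

To compare neighbouring population sizes, we add one sample to the population or remove one from it.

**Definition 4.** Let $\mu\ge3$, $\sigma=\pm1$ and $\nu=\mu+\sigma$. Put $I\psi(\xi)=E\,\psi(\xi+\sigma Z)$, where $Z$ is a sample from $\xi/\mu$. This is a Markov kernel from $L_\mu$ to $L_\nu$ that maps corners to the corresponding corners. It is a product of one-locus kernels $I_j$. For the image measure $\rho I$, the quantities of Definition 3 are computed on $L_\nu$.

A *weight* is a polynomial in one probability whose degree and coefficients are bounded by an absolute constant. A one-locus Markov kernel $T$ is *admissible* if
$$T\phi(\xi)=I\phi(\xi)+v\sum_{|t|\le2}c_t\,\phi(\xi+t)$$
for weights $c_t$ with $\sum_tc_t=0$.

**Lemma 4.** Consider a single locus. Let $\rho$ be a finite measure on $\{0,\dots,\mu\}$, and let $W=\rho v$, $\tilde W=(\rho I)v$ and $D=D_1(\rho)$. Let $|\phi|\le1$.

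(a) We have $D_1(\rho I)\le CD$. For $|t|\le2$, we have $\sum W(\xi)\phi(\xi+t)^2\le C(\sum\tilde W\phi^2+D)$.

(b) If the weights $c_t$, $|t|\le2$, satisfy $|\sum_tc_t|\le C/\mu$ on $[0,1]$, then
$$\Big|\sum_\xi W(\xi)\sum_tc_t(\xi/\mu)\,\phi(\xi+t)\Big|\le C\Big(D+\sqrt{D\textstyle\sum W\phi^2}\Big).$$

(c) If $T$ is admissible, $\phi\ge0$ and $0<\epsilon\le1$, then $\sum\rho\,T\phi\le(1+\epsilon)\sum\rho\,I\phi+CD/\epsilon$.

**Proof.** Put $\delta_t(\xi)=|\sqrt{W(\xi-t)}-\sqrt{W(\xi)}|$. Then $\sum\delta_t^2\le t^2D$. Since $W(0)=0$, we also have $\sum W\le\mu^2D$.

(a) For $0\le\eta\le\nu$, direct substitution gives
$$\frac\nu\mu\tilde W(\eta)=\Big(1-\frac\eta\nu\Big)W(\eta)+\frac\eta\nu\,W(\eta-\sigma).$$
The right side is a convex combination, so $\|\sqrt{\nu\tilde W/\mu}-\sqrt W\|_2\le\|\delta_\sigma\|_2=\sqrt D$. Both claims follow from the triangle inequality in $\ell^2(\mathbb Z)$.

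(b) The sum equals $\sum_\xi\phi(\xi)\sum_t(Wc_t)(\xi-t)$. A weight changes by $O(1/\mu)$ between neighbouring sites, so the inner sum has absolute value at most
$$C\sum_t\big(\delta_t^2+\delta_t\sqrt W\big)+CW/\mu .$$
Now apply the Cauchy–Schwarz inequality.

(c) By (a) and $\tilde W\le\rho I$, we have $\sum W\phi^2\le C(\sum\rho\,I\phi+D)$. Insert this in (b), and use the inequality between the arithmetic and geometric means. ⋄

## 4 Analysis of the Compact Genetic Algorithm

The analysis has two stages. We first show that $I$ nearly carries the $\mu$-chain to the $\nu$-chain, which bounds the change of the output. We then construct a function on which these small changes accumulate without end.

### 4.1 Neighbouring Learning Steps and the Continuity Property

For $\psi:\mathbb Z^n\to[0,1]$, define
$$\mathcal D\psi=\mu(P_\mu-1)I\psi-\nu I(P_\nu-1)\psi,\qquad\mathcal E(\psi)=n^2\Lambda+\max_iV_i(GI,\psi).$$
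The factors $\mu$ and $\nu$ put the two chains on the same time scale.

**Lemma 5.** If $T_j$, $j\ne i$, are admissible kernels acting on the loci $j$, and $|t|\le2$, then
$$\sum_\xi G(\xi)v_i\,\Big(\prod_{j\ne i}T_j\Big)\big[(\partial_i\psi)^2\big](\xi+te_i)\le C\,\mathcal E(\psi).$$

**Proof.** Replace $T_j$ by $I_j$, one locus at a time, applying Lemma 4(c) with $\epsilon=1/n$ on every line of direction $j$. By Lemma 2, each replacement costs a factor $1+1/n$ and an additive term $Cn\Lambda$. Then apply Lemma 4(a) on every line of direction $i$. ⋄

**Lemma 6.** $\big|\sum G\,\mathcal D\psi\big|\le Cn^2\sqrt{\Lambda\,\mathcal E(\psi)}$.

**Proof.** Given $\xi$, consider three laws of a triple $(a,b,Z)$, with $d$ defined by (1).

- Under $E$, all three are independent samples from $p$.
- Under $E'$, $a$ and $b$ are sampled from $p$, and then $Z$ is sampled from $p+d/\mu$.
- Under $E''$, $Z$ is sampled from $p$, and then $a$ and $b$ are sampled from $p+\sigma(Z-p)/\nu$.

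Put $\eta=\xi+\sigma Z$ and $\Psi=\psi(\eta+d)-\psi(\eta)$. Then $P_\mu I\psi=E'\psi(\eta+d)$ and $I(P_\nu-1)\psi=E''\Psi$. Hence
$$\mathcal D\psi=\big[\mu(E'-E)\psi(\eta+d)-\sigma E\Psi\big]-\nu(E''-E)\Psi.\tag{4}$$
We shall also use
$$\Psi=\sum_id_i\,\partial_i\psi(\eta^i),\qquad\eta^i=\eta+\sum_{j<i}d_je_j+\min(d_i,0)e_i.\tag{5}$$

*The bracket in (4).* Given $(a,b)$, change the mean of $Z_i$ from $p_i$ to $p_i+d_i/\mu$ for $i=1,\dots,n$ in turn. This gives
$$\mu(E'-E)\psi(\eta+d)=\sigma\sum_iE\,d_i\,\partial_i\psi(\zeta^i).$$
Here $\zeta^i_i=\xi_i+d_i+\min(\sigma,0)$. For $j\ne i$, $\zeta^i_j=\xi_j+d_j+\sigma Z'_j$, where the bit $Z_j'$ has mean $p_j+d_j/\mu$ if $j<i$ and mean $p_j$ if $j>i$. So the bracket equals
$$\sigma\sum_iE\,d_i\big[\partial_i\psi(\zeta^i)-\partial_i\psi(\eta^i)\big].$$

Given $(a,b)$, each of $\zeta^i$ and $\eta^i$ has independent coordinates, all within 2 of those of $\xi$. Pass from one law to the other, one coordinate $j$ at a time. This produces $n^2$ terms, and only pairs with $d_i\ne0$ and $d_j\ne0$ contribute to the term $(i,j)$.

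In this term, fix the $\xi_k$ for $k\ne j$, the pair $(a,b)$, and all coordinates of the argument of $\partial_i\psi$ except the $j$th. These random data have probability $v_jr$, where $r$ does not depend on $\xi_j$. On a given line of direction $j$, the factors $r$ add up to at most 2.

The sum over $\xi_j$ against $G$ now has the form in Lemma 4(b), with $\sum_tc_t=0$. By Lemma 2 and the Cauchy–Schwarz inequality, the term $(i,j)$ contributes at most
$$C\big(\Lambda+\sqrt{\Lambda S}\big),\qquad S=\sum_\xi Gv_j\sum_{\text{data}}r\,(\partial_i\psi)^2,\tag{6}$$
where the $j$th coordinate of the argument is $\xi_j$.

To bound $S$, ignore the sign chosen by $g$ and add the two sums for $d=a-b$ and $d=b-a$. In each of them, the loci act independently, as follows.

- Locus $i$ is dominated by $Cv_i$ times a sum of shifts by $|t|\le2$.
- A locus $k\notin\{i,j\}$ acts as $I_k$ when $a_k=b_k$, and each of the other two cases has probability $v_k$. Its kernel is therefore admissible.
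- If $j\ne i$, locus $j$ gives a bounded number of terms $v_j\cdot\text{shift}$. Each is dominated by the admissible kernel $(1-v_j)I_j+v_j\cdot\text{shift}$.

Lemma 5 gives $S\le C\mathcal E(\psi)$. So the bracket obeys the claimed bound.

*The last term in (4).* Under both $E$ and $E''$, the triples $(a_j,b_j,Z_j)$ are independent over $j$. Exchange their laws one locus at a time, which produces $n$ terms.

Let the quadratic polynomial $\chi(p_j)$ be the probability of a given $(a_j,b_j)$ under $E$. Then $\nu$ times the difference between the two probabilities of $(a_j,b_j,Z_j)$ equals
$$v_j\,(2Z_j-1)\Big(\sigma\chi'(p_j)+\frac{(Z_j-p_j)\chi''}{2\nu}\Big).\tag{7}$$
The coefficients of $v_j$ for $Z_j=0$ and $Z_j=1$ are weights whose sum is $O(1/\mu)$. Fix $(a,b)$, and fix $\xi_k$ and $Z_k$ for $k\ne j$. Lemma 4(b) then applies to $\Psi$ as a function of $\eta_j$. We obtain (6) with $\Psi^2$ in place of $(\partial_i\psi)^2$, and with factors $r$ that add up to 4 on each line.

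By (5), $\Psi^2\le n\sum_id_i^2(\partial_i\psi(\eta^i))^2$. For each $i$, the three observations above still apply. Indeed, by (7), giving a locus its $E''$-law preserves admissibility and keeps $\Pr(a_i\ne b_i)\le Cv_i$. Thus $S\le Cn^2\mathcal E(\psi)$, and the $n$ terms together obey the claimed bound. ⋄

**Theorem 1.** There is an absolute constant $C$ such that, for all $n$, all $g:\{0,1\}^n\to\mathbb R$ and all $N\ge1$,
$$\|\pi_{N+1}-\pi_N\|\le Cn^5\,\frac{\ln(2N)}N .$$
Consequently, $\|\pi_{N'}-\pi_N\|\le2Cn^5\ln(2N')\ln(N'/N)$ whenever $N\le N'$.

**Proof.** Fix $U\subseteq\Omega$. Let $u_\mu(\xi)$ be the probability that the $\mu$-chain started at $\xi$ stops with $p\in U$. We claim that, for $\nu=\mu\pm1$ and every $\xi^0$,
$$|u_\mu(\xi^0)-Iu_\nu(\xi^0)|\le Cn^5\ln\mu/\mu.\tag{8}$$
We may assume $\mu\ge\max(3,n^2)$, since otherwise the bounds are trivial.

Extend $u=u_\nu$ by zero, and write $\mathcal E=\mathcal E(u)$. On $L_\nu$ we have $(P_\nu-1)u=0$, and hence $(P_\nu-1)u^2=\Gamma u$. Also $\mathcal E(u^2)\le4\mathcal E$. By (2) and Lemma 6,
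$$\nu\sum(GI)\,\Gamma u=\mu\sum G\,(P_\mu-1)I(u^2)-\sum G\,\mathcal D(u^2)\le\mu+Cn^2\sqrt{\Lambda\mathcal E}.$$

Next, $D_j(GI)\le C\Lambda$. For the kernel $I_j$ this follows from Lemmas 2 and 4(a). The kernels on the other loci cannot increase $D_j$, because $(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one.

Lemma 3, applied on $L_\nu$ to $\rho=GI$, now gives $\mathcal E\le Cn^2\Lambda+C\sqrt{\Lambda\mathcal E}$. Since $\mathcal E$ is finite, $\mathcal E\le Cn^2\Lambda$.

The function $Iu$ agrees with $u_\mu$ at the corners. So (2) and Lemma 6 give
$$\mu\,|u_\mu(\xi^0)-Iu(\xi^0)|=\Big|\sum G\,\mathcal Du\Big|\le Cn^3\Lambda,$$
which is (8).

Finally, take $\nu=2N+1$. Adding a sample to the centre of $L_{2N}$ gives the uniform law on $\{N,N+1\}^n$. Removing a sample from the centre of $L_{2N+2}$ gives the same law. By (8), both $\pi_N(U)$ and $\pi_{N+1}(U)$ are within $Cn^5\ln(2N)/N$ of the mean of $u_{2N+1}$ under this law. The second statement follows by summation. ⋄

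For $0<\epsilon\le1$, it follows that a geometric grid of $O(\epsilon^{-1}n^5\ln^2(2N_{\max}))$ values of $N$ reproduces every output distribution with $N\le N_{\max}$ to within $\epsilon$. The same grid works for all functions.

### 4.2 Non-convergence Results

From now on, bits take the values $\pm1$, and $m_i=2p_i-1$ is the mean of bit $i$. Define the *force* on bit $i$ by
$$s_i=E\big[\operatorname{sgn}(g(a)-g(b))\mid a_i=1,\ b_i=-1\big].$$
It is a polynomial in the other means. One iteration changes $m_i$ by $\alpha(1-m_i^2)s_i$ on average, so the ODE of Rastegar and Hariri reads
$$\dot m_i=(1-m_i^2)s_i,\qquad\text{or}\qquad\frac d{dt}\operatorname{artanh}m_i=s_i.\tag{9}$$

Our function has nine *timer* bits $x_1,\dots,x_6,y_1,y_2,y_3$ and four *clock* bits $z_1,\dots,z_4$. The timer waits at a saddle for a time proportional to $\ln N$, while the clock travels around a cycle. When the timer leaves, the position of the clock decides the output.

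Put $A=x_1x_2x_3$ and $B=x_4x_5x_6$. Let $g$ rank the solutions lexicographically by the following keys, larger values being better.

1. $A$, then $B$.
2. If $A=B$, the keys $Ay_1,\ y_1y_2,\ y_1y_3$. If $A\ne B$, the keys $Ay_2,\ Ay_3,\ y_1y_2$.
3. The keys $y_2y_3x_i$ for $i=1,2,4,5$.
4. An injective function $h_{x,y}(z)$, chosen below.

The first three groups determine $(x,y)$, so $g$ is injective. The best timer string is the all-ones string $\mathbf 1$.

A force is a sum over the keys. Each key contributes the expected sign of its comparison, restricted to the event that all earlier keys tie. Its contribution to $s_i$ vanishes if exchanging some bits other than $i$ between $a$ and $b$ preserves the earlier ties and reverses the comparison. Two samples agree on a bit of mean $m$ with probability $c(m)=(1+m^2)/2$. The expectation of that bit times the indicator of agreement is $m$.

Let bars denote means, and let $w_{++},w_{+-},w_{-+},w_{--}$ be the squared probabilities of the four values of $(A,B)$. These rules give
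$$\begin{aligned}
s_{x_i}&=r_i\,\bar x_{i'}\bar x_{i''}+r_i'\,\bar y_2\bar y_3,\\
s_{y_1}&=w_{++}-w_{--}+(w_{+-}+w_{-+})\,c(\bar y_3)\,\bar y_2,\\
s_{y_2}&=w_{+-}-w_{-+}+(w_{++}+w_{--})\,\bar y_1,\qquad s_{y_3}=c(\bar y_2)\,s_{y_2},\\
s_z&=\sum_{x,y}\Pr(x,y)^2\,s[h_{x,y}](\bar z).
\end{aligned}\tag{10}$$
Here $i',i''$ are the other two indices in the triple of $i$, and $s[h]$ is the force vector of the four-bit function $h$.

The first term of $s_{x_i}$ comes from group 1, with $r_i=1$ for $i\le3$ and $r_i=c(\bar A)$ for $i\ge4$. The second comes from the key $y_2y_3x_i$. Thus $r'_3=r_6'=0$. For the other $i$, $r_i'$ is the probability of the required ties on the bits other than $y_2,y_3$, and it is positive in the open cube.

We choose the 512 functions $h_{x,y}$ in pairs indexed by $\epsilon=\pm1$. Let $\{i,j,k,l\}=\{1,2,3,4\}$.

- The two lexicographic rankings $(z_i,\epsilon z_j,\epsilon z_k,\epsilon z_l)$ have total force $2e_i$.
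- The two rankings $(\epsilon z_j,\pm z_iz_j,\epsilon z_k,\epsilon z_l)$ have total force $\pm2\bar z_je_i$.

Ten such pairs have total force $(2-4\bar z_3,\,4\bar z_1,\,4\bar z_2,\,2-4\bar z_3)$. Let $h$ be an injective function whose best point is $z^+=(1,1,1,1)$ and whose second best is $z^-=(-1,1,1,-1)$. Complete the list with 246 pairs $(h,-h)$, whose forces cancel. Assign the list to the timer strings in any way such that $h_{\mathbf 1}=h$.

The best solution of $g$ is then $\omega^+=(\mathbf 1,z^+)$, and the second best is $\omega^-=(\mathbf 1,z^-)$. They are at Hamming distance two, so both are strict local maxima.

When all timer means are zero, the timer is stationary and
$$s_z=\kappa\big(\tfrac12-\bar z_3,\ \bar z_1,\ \bar z_2,\ \tfrac12-\bar z_3\big),\qquad\kappa=2^{-16}.\tag{11}$$
The Jacobian $J$ of the timer field at zero is given by $\dot{\bar x}=0$ and $\dot{\bar y}=(\bar y_2/16,\ \bar y_1/8,\ \bar y_1/16)$. It is diagonalizable. Its nonzero eigenvalues are $\pm\lambda$, where $\lambda=2^{-7/2}$, and both are simple.

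**Lemma 7.** Consider a solution of (9) in the cube, defined for all $t\in\mathbb R$, whose timer part is not identically zero. If its distance from $(0,z^\pm)$ is $O(e^{\lambda t})$ as $t\to-\infty$, then it converges to $\omega^\pm$ as $t\to+\infty$.

**Proof.** For very negative $t$, every clock force is at most $\sum\Pr(x,y)^2\le2^{-8}$ in absolute value. So $|\bar z_i-z_i^\pm|$ grows at an exponential rate of at most $2^{-7}<\lambda$. The hypothesis then forces $\bar z\equiv z^\pm$.

The timer stays in the open cube. By (10) and the limit at $-\infty$,
$$\operatorname{artanh}\bar y_3=\int_0^{\operatorname{artanh}\bar y_2}c(\tanh r)\,dr.$$
So $\bar y_2$ and $\bar y_3$ always have the same sign, and $\bar y_2\bar y_3\ge0$. Let $\Delta(t)=\max_i\max(-\bar x_i(t),0)$. By (10),
$$\Delta(t)\le C\int_{-\infty}^te^{\lambda r}\Delta(r)\,dr,$$
and Gronwall's inequality gives $\Delta\equiv0$. Thus all $\bar x_i$ are nonnegative and nondecreasing.

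Suppose that $\bar y_2\equiv0$. Then $\bar y_3\equiv0$, and the same argument applied to $\max_i|\bar x_i|$ gives $\bar x\equiv0$. Now $s_{y_2}=\bar y_1/8$ forces $\bar y_1\equiv0$, contrary to the hypothesis.

Hence $\bar y_2\bar y_3>0$ on some interval. This makes $\bar x_1,\bar x_2,\bar x_4,\bar x_5$ positive, and then also $\bar x_3,\bar x_6$. From that time on, the forces $s_{x_i}$ are bounded below by a positive number, so every $\bar x_i\to1$. Therefore $w_{++}\to1$, and the other three $w$'s tend to zero. By (10), $\bar y_1\to1$, and then $\bar y_2,\bar y_3\to1$. ⋄

**Lemma 8.** Let $q(t)$ be the solution of (9) with the forces (11) and $q(0)=0$. There are times $t_j\to\infty$ with $q(t_j)\to(0,1,1,0)$.

**Proof.** Since $q_4=q_1$, we keep three coordinates. We rescale time so that $\kappa=1$. Let $S$ be the set of limit points of $q(t)$ as $t\to\infty$. It is nonempty, compact and invariant.

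Put $\theta_i=\operatorname{artanh}q_i$ and $\theta^*=\operatorname{artanh}\frac12$. The function $H=\ln\cosh\theta_2-(\theta_3-\theta^*)q_1$ satisfies
$$\dot H=(\theta_3-\theta^*)(q_3-\tfrac12)(1-q_1^2)\ge0,$$
with $H=0$ and $\dot H>0$ at time zero. If $S$ had a point in the open cube, $H$ would be a positive constant on its orbit. This would force $q_3\equiv\frac12$, then $q_2\equiv0$, and so $H=0$. Hence $S$ lies in the boundary.

If one coordinate equals $\pm1$, the next one in cyclic order has a constant nonzero force. It therefore tends to $\pm1$, and then so does the third. So $S$ contains a corner. The corners $\pm(1,-1,1)$ are sources and cannot lie in $S$. At each other corner exactly one force points inward, and following it gives the cycle
$$({+}{+}{+})\to({-}{+}{+})\to({-}{-}{+})\to({-}{-}{-})\to({+}{-}{-})\to({+}{+}{-})\to({+}{+}{+}).$$

When $q$ passes close to one of these corners, no force changes sign before the inward coordinate reaches absolute value $\frac34$. Until then, the other two coordinates move outward. So if $S$ contains the corner, it contains a point of the outgoing edge, and by invariance the whole closed edge. Thus $S$ contains the cycle, and in particular $(0,1,1)$. ⋄

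**Lemma 9.** Put $\tau_N=\ln(2N)/(2\lambda)$. If $N\to\infty$ along a sequence on which $q(\tau_N)\to z^\pm$, then $\pi_N(\omega^\pm)\to1$ along this sequence.

**Proof.** Write $\tau=\tau_N$. Let $M_k$ and $Q_k$ be the timer and clock means after $k$ iterations. Iteration $k$ adds $\alpha$ times the field (9), and a term $\alpha\zeta_k$, where the $\zeta_k$ are bounded martingale differences. Let $\zeta_k'$ be the timer part of $\zeta_k$. We use the maximum norm, taken in an eigenbasis of $J$ for the timer. Put
$$\vartheta=1+\alpha\lambda,\qquad\varepsilon_k=\sqrt\alpha\,\vartheta^k,\qquad U_k=\sqrt\alpha\sum_{j=1}^k\vartheta^{-j}\zeta_j'.$$
Let $U_k^+$ be the coordinate of $U_k$ for the eigenvalue $\lambda$.

*A likely event.* For $K\ge1$, let $\mathcal A_K$ be the event that

1. $|U_k|\le K$ for all $k$;
2. $|U_k^+|\ge1/K$ for all $k\ge\tau/(2\alpha)$;
3. $|\alpha\sum_{j\le k}\zeta_j|\le\alpha^{1/3}$ for all $k\le2\tau/\alpha$.

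By Doob's inequality, condition 3 fails with probability $O(\alpha^{1/3}\tau)$, and
$$E\sup_{k\ge l}|U_k-U_l|^2\le C\vartheta^{-2l}.\tag{12}$$

For fixed $T$, Gronwall's inequality gives $M_k\to0$ in probability, uniformly for $k\le T/\alpha$. At zero, the covariance of the timer noise is twice the identity matrix. So the conditional variances of the increments of $U^+$ up to time $T/\alpha$ have a sum that converges in probability to $c_0(1-e^{-2\lambda T})$, for some $c_0>0$. The increments are $O(\sqrt\alpha)$.

Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a centred normal limit with that variance. Letting $T$ grow and using (12), we find that $\inf_{k\ge\tau/(2\alpha)}|U_k^+|$ converges in law to the modulus of a nondegenerate normal variable. Together with (12) for $l=0$, this gives
$$\lim_{K\to\infty}\liminf_N\Pr(\mathcal A_K)=1.$$

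*The timer on $\mathcal A_K$.* Variation of constants gives
$$M_k=\varepsilon_k\sum_{j=1}^k\Big(\frac{1+\alpha J}\vartheta\Big)^{k-j}(U_j-U_{j-1})+O\Big(\alpha\sum_{j<k}\vartheta^{k-1-j}|M_j|^2\Big).$$
By summation by parts, the first term has norm at most $2K\varepsilon_k$. Its unstable coordinate is $\varepsilon_kU_k^+$. If $|M_j|\le3K\varepsilon_j$ for all $j<k$, the second term is at most $CK^2\varepsilon_k^2$.

Choose $\delta\in(0,1)$ with $CK^2\delta\le1/(2K)$. By induction, as long as $\varepsilon_k\le\delta$,
$$|M_k|\le3K\varepsilon_k,\qquad\text{and}\qquad|M_k|\ge\varepsilon_k/(2K)\ \text{ if }k\ge\tau/(2\alpha).\tag{13}$$

*The clock on $\mathcal A_K$.* The field defined by (11) has Lipschitz constant at most $4\kappa<\lambda/2$. For large $N$ and in the same range of $k$, the error $\Delta_k=|Q_k-q(\alpha k)|$ satisfies
$$\Delta_k\le2\alpha^{1/3}+\alpha\sum_{j<k}\big(4\kappa\Delta_j+CK\varepsilon_j\big).$$
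Since $\alpha\sum_{j<k}\varepsilon_j\le\varepsilon_k/\lambda$, induction gives
$$\Delta_k\le2\alpha^{1/3}(1+4\kappa\alpha)^k+(2CK/\lambda)\,\varepsilon_k.\tag{14}$$
The first term is at most $2\alpha^{1/3-4\kappa/\lambda}$, which tends to zero.

*Passing to the limit.* We claim that, for large $N$ in the sequence, every path in $\mathcal A_K$ enters any prescribed neighbourhood of $\omega^\pm$. Suppose not, and choose offending paths for infinitely many $N$. Parametrize them by $t$ through $k=\lfloor(\tau+t)/\alpha\rfloor$.

By the Arzelà–Ascoli theorem and condition 3, a subsequence converges locally uniformly to a solution of (9) on $\mathbb R$. For fixed $t$, we have $\varepsilon_k\to e^{\lambda t}$. Also $q(\tau+t)\to z^\pm$, because $z^\pm$ is stationary. By (13) and (14), the limit satisfies the hypotheses of Lemma 7. It therefore converges to $\omega^\pm$, a contradiction.

*Stopping at $\omega=\omega^\pm$.* At a strict local maximum, $s_i=\omega_i$ for all $i$. So there is $r\in(0,1)$ such that $\sum_i(1-\omega_im_i)$ is a nonnegative supermartingale until it exceeds $r$. Once it is below $\epsilon r$, it later exceeds $r$ with probability at most $\epsilon$. At every other corner it is at least 2. Hence
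$$\liminf_N\pi_N(\omega)\ge(1-\epsilon)\liminf_N\Pr(\mathcal A_K).$$
Let $\epsilon\to0$ and $K\to\infty$. ⋄

**Theorem 2.** There is an injective function of 13 bits, with global maximum $\omega^+$ and another local maximum $\omega^-$, for which the following hold.

1. For every $\epsilon>0$ there is an integer $R$ such that, for infinitely many $N$,
$$\pi_N(\omega^+)>1-\epsilon\qquad\text{and}\qquad\pi_{RN}(\omega^-)>1-\epsilon.$$
2. $\limsup_{N\to\infty}N\,\|\pi_{N+1}-\pi_N\|>0$.
3. Every number in $[0,1]$ is a limit point of the sequence $\pi_N(\omega^+)$.

**Proof.** We use the function constructed above.

1. By Lemma 9, there is $\delta>0$ such that, for all large $N$, $|q(\tau_N)-z^\pm|<\delta$ implies $\pi_N(\omega^\pm)>1-\epsilon$. The clock solution through $(0,1,1,0)$ has $q_1=q_4=-\tanh(\kappa t/2)$ and $q_2=q_3=1$, so it runs from $z^+$ to $z^-$.

   Choose an integer $R$ so large that $T=\ln R/(4\lambda)$ satisfies $\tanh(\kappa T/2)>1-\delta$. With $t_j$ from Lemma 8, put $N_j=\lceil\frac12e^{2\lambda(t_j-T)}\rceil$. Then $\tau_{N_j}=t_j-T+o(1)$ and $\tau_{RN_j}=t_j+T+o(1)$. By continuous dependence on initial values, for large $j$ the clock $q$ is within $\delta$ of $z^+$ at the first time and of $z^-$ at the second.

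2. Take $\epsilon=\frac13$ in part 1. Then $\|\pi_{RN}-\pi_N\|\ge\frac13$. So some $N'\in[N,RN)$ has $\|\pi_{N'+1}-\pi_{N'}\|\ge1/(3RN')$.

3. By part 1, the sequence has lower limit 0 and upper limit 1. By Theorem 1, its increments tend to zero. ⋄

The example also corrects two statements in (Rastegar and Hariri, 2006). The point $(0,z^+)$ is a non-deterministic stationary configuration of an injective function, contrary to part 2 of their Theorem 2. The ODE started at the centre is $(0,q(t))$ and has no limit, contrary to their Theorem 3, whose proof treats a continuous vector field as a gradient. Their approximation on bounded time intervals and their stability analysis of the corners are unaffected.

## 5 Conclusion

For fixed $n\ge13$ (extra bits can be appended as last keys), we have determined the worst-case effect of one more unit of $N$ on the output of the cGA, up to a logarithm. It is always $O(\log N/N)$, with a constant that is polynomial in $n$ and independent of the function. It can be $\Omega(1/N)$ infinitely often. Nearby learning steps are therefore interchangeable, but there need not be any step below which the outcome is settled.

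We do not know whether the logarithm in Theorem 1 is needed, and we have not optimized the exponent of $n$. The clock in Theorem 2 is very slow, so its switches occur at population sizes far beyond practical ones. It would be interesting to find the least number of bits for which $\pi_N$ can fail to converge, and natural classes of non-monotone functions for which it must converge.
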